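\documentclass[12pt,a4paper]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\newcommand{\Avg}{\mathrm{Avg}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Stop-Loss Proof of Price-and-Choose Implementation
on a Compact Menu}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ogaku} shows that the price-and-choose mechanism of \citet{en}
fully implements optimal risk sharing in pure-strategy subgame-perfect
equilibrium. The result assumes complete information, commitment to the
mechanism, a weak$^\ast$-compact menu, and monetary utilities that are
weak$^\ast$-continuous on that menu. We give a short proof of the whole
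theorem, including its description of allocations and prices in every
subgame. The proof treats any number of players directly and uses neither
backward induction nor a limit of perturbed prices. Every player can
secure her average utility, and against followers who do so, one stop-loss
deviation rules out inefficiency. The extension to exponential smooth
ambiguity then follows by dominated convergence, with $L^1$ separable as
in the original model.
\end{abstract}

\section{Introduction}

The members of an insurance syndicate must divide a loss that they cannot
place elsewhere. They know one another's preferences and have agreed to
use the price-and-choose (P\&C) mechanism of \citet{en}, abbreviated EN.
Each member in turn quotes the next a price for every sharing rule, with
prices averaging zero. The last member picks the rule, and the prices
quoted for it are paid.

The main theorem of \citet[Theorem~3]{ogaku} concerns a
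weak$^\ast$-compact menu on which the monetary utilities are continuous.
It says that the allocations arising in pure-strategy subgame-perfect Nash
equilibrium (SPNE) are exactly those that maximize total utility, and it
identifies the equilibrium allocations and prices of every subgame.

The existing proof, like that of EN for finite menus, begins by solving
the two-player game. The leader perturbs the schedule that makes the
follower indifferent, and an arbitrarily small perturbation brings her
arbitrarily close to an upper bound on her payoff. An induction then
replaces all later players by one fictitious follower. A second induction
assembles equilibria from equilibria of subgames. The first induction is
needed because the perturbation works only once the followers are known to
\emph{maximize} their joint payoff.

We use a deviation that works as soon as the followers jointly receive
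\emph{at least their average utility}. This weaker property is immediate,
because each of them can secure her own average. The deviation has the form
of a stop-loss contract: the mover keeps the surplus up to her current
payoff and sells the excess at its mean value. If the excess is positive
anywhere on the menu, the followers can recover what they paid only at an
allocation where it is positive. There the mover receives her former payoff
plus the sale price. So in equilibrium there is no excess, and the
statements about allocations and prices follow. For the converse we write
down one strategy profile for the whole game. The two-player theorem, the
perturbation, the reduced games and both inductions are no longer needed.

The argument yields two further facts. Efficiency holds whenever the first
mover best responds to followers who merely secure their averages after
every first move (Corollary~\ref{cor:secure}). In the smooth-ambiguity
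model of \citet[Theorem~4]{ogaku}, compactness of the credal sets can be
dropped, and joint continuity can be weakened to continuity in the
allocation and measurability in the prior (Theorem~\ref{thm:ambiguity}).

\subsection{Related Literature}

\subsubsection{Subgame-perfect implementation and price-and-choose}

The mechanism, its equalizing prices and the finite-menu theorem are due to
EN (Propositions~1 and~2 of the arXiv version). Theorem~\ref{thm:main}
below is due to \citet{ogaku}. From that paper we also take the model, the
use of a full-support measure to identify prices, and the payoff bound that
verifies an equilibrium. \citet{funaki} study a finite-menu variant in
which prices may be rejected. They obtain efficiency by adding up lower
bounds on the players' payoffs, and they derive those bounds by induction
on the number of players and an $\varepsilon$-deviation.

\subsubsection{Guarantees and truncated schedules}

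Both ingredients of our proof have precedents. That zero-sum bids let a
player secure her average utility goes back at least to \citet{dubins}.
\citet{bm} study such guarantees in fair division, and \citet{ogaku} uses a
guarantee in analyzing the auction for the first move. A schedule that
hands over everything above a target payoff is a truthful schedule in the
menu auctions of \citet{bw}. Our deviation is such a schedule, shifted to
have mean zero. The contribution here is the observation that these two
devices together replace backward induction in P\&C.

\medskip
Section~\ref{sec:prelim} sets out the environment.
Section~\ref{sec:pc} states and proves the implementation theorem,
Section~\ref{sec:priors} treats multiple priors, and
Section~\ref{sec:conclusion} concludes. The appendices contain two short
verifications of compactness and continuity.

\section{Preliminaries: Environment and efficient benchmark}
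\label{sec:prelim}

\subsection{Primitives}

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space whose $L^1$ is
separable. There are $n\ge2$ players, who share an aggregate risk
$X\in L^\infty$. Player $i$ has a utility $U_i:L^\infty\to\mathbb R$ that
is cash invariant:
\[
U_i(Y+c)=U_i(Y)+c\qquad(Y\in L^\infty,\ c\in\mathbb R).
\]
Sure payments therefore enter payoffs additively. The monetary utilities of
\citet{ogaku} are also concave, monotone and normalized, but we do not use
these properties of $U_i$.

\subsection{Feasible allocations}

Give $(L^\infty)^n$ the weak$^\ast$ topology
$\sigma((L^\infty)^n,(L^1)^n)$. The \emph{menu} $K$ is any nonempty compact
set of vectors $\xi\in(L^\infty)^n$ with $\sum_i\xi_i=X$. The leading case
is the same-sign menu
\[
\Delta_X:=\Big\{\xi\in(L^\infty)^n:\ \sum_i\xi_i=X,\ \
\xi_iX\ge0\text{ and }1_{\{X=0\}}\xi_i=0\text{ a.s.\ for all }i\Big\}.
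\]

\begin{lemma}\label{lem:menu}
The set $\Delta_X$ is a menu. Every menu is norm bounded and metrizable.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:menu}.

\subsection{Efficiency with monetary transfers}

For $\xi\in K$, write $U_i(\xi):=U_i(\xi_i)$. Call $\xi$
\emph{transfer-Pareto efficient} if no allocation in $K$, combined with
sure transfers summing to zero, Pareto dominates it. By cash invariance,
the utility vectors obtainable from $\xi$ through such transfers are all
the vectors with coordinate sum $\sum_iU_i(\xi)$. Hence the
transfer-Pareto-efficient allocations are exactly the maximizers of
$\sum_iU_i$ on $K$.

\section{Price-and-Choose mechanism on an infinite menu}\label{sec:pc}

Let $C(K)$ be the space of weak$^\ast$-continuous real functions on $K$.

\begin{assumption}\label{ass:cont}
Each $U_i$ belongs to $C(K)$.
\end{assumption}

The mechanism specifies a Borel probability measure $\mu_K$ on $K$ that
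gives positive mass to every nonempty open set. One such measure is
obtained by weighting the points of a countable dense subset. Full support
gives
\begin{equation}\label{eq:support}
\varphi\in C(K),\quad \varphi\ge0,\quad \int\varphi\,d\mu_K=0
\qquad\Longrightarrow\qquad\varphi=0,
\end{equation}
since $\{\varphi>0\}$ is then an open null set. The price schedules form
the vector space
\[
P:=\Big\{p\in C(K):\int p\,d\mu_K=0\Big\}.
\]

\subsection{The implementation theorem}

Utilities are common knowledge, and all moves are observed. At stage
$i=1,\dots,n-1$, player $i$ posts $p^{i+1}\in P$. At stage $n$, player $n$
chooses $\xi\in K$. With $p^1=p^{n+1}=0$, player $i$ receives
\[
g_i=U_i(\xi)-p^i(\xi)+p^{i+1}(\xi).
\]
Strategies are pure and may depend on the entire history. Put
\[
\Avg_i:=\int U_i\,d\mu_K,\qquad W_i:=\sum_{j=i}^nU_j,\qquad
\overline W_i:=\sum_{j=i}^n\Avg_j,
\]
where empty sums are zero.

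\begin{theorem}[Ogaku]\label{thm:main}
Suppose that Assumption~\ref{ass:cont} holds. Consider a subgame starting
at any stage $i\in\{1,\dots,n\}$, after any history of prices.
\begin{itemize}
\item[(A)] In every SPNE of the subgame, the chosen allocation maximizes
$W_i-p^i$ on $K$.
\item[(B)] If $i<n$, then in every SPNE of the subgame player $i$ posts
$p^{i+1}=W_{i+1}-\overline W_{i+1}$.
\item[(C)] Every maximizer of $W_i-p^i$ on $K$ is chosen in some SPNE of
the subgame.
\end{itemize}
In particular, taking $i=1$, the mechanism fully implements the nonempty
set $\arg\max_K\sum_jU_j$ of transfer-Pareto-efficient allocations.
\end{theorem}

\begin{proof}
Define the \emph{surplus} facing player $j$ as
$f_j:=W_j-\overline W_j-p^j\in P$, so that $f_{n+1}=0$. Her \emph{gain}
over her average utility is
\[
g_j-\Avg_j=f_j(\xi)-f_{j+1}(\xi).
\]
For $j<n$, as $p^{j+1}$ ranges over $P$, so does $f_{j+1}$. We may thus say
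that player $j$ receives $f_j$, \emph{cedes} any $f_{j+1}\in P$ that she
likes, and keeps the difference. The maximizers in (A) and (C) are those of
$f_i$, and (B) says that $f_{i+1}=0$.

In Steps 1 and 2, fix an SPNE of the subgame and any history in it, say at
stage $k$. Let $f_{k+1},\dots,f_n$ and $x\in K$ be the play that the
equilibrium prescribes from there.

\medskip\noindent
\emph{Step 1 (no player loses).}
A player $j<n$ can gain exactly zero by ceding $f_j$ itself. Player $n$
gains $\max f_n$, which is nonnegative because $f_n$ has mean zero. So the
equilibrium gains of players $k,\dots,n$ are all nonnegative. Their sum
telescopes, and we obtain
\begin{equation}\label{eq:secure}
f_k(x)\ge0.
\end{equation}

\medskip\noindent
\emph{Step 2 (the stop-loss deviation).}
We claim that
\begin{equation}\label{eq:key}
f_k(\xi)\le v:=f_k(x)-f_{k+1}(x)\qquad\text{for all }\xi\in K.
\end{equation}
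For $k=n$ this says that the last move is optimal. For $k<n$, suppose that
it fails. Then $c:=\int(f_k-v)^+\,d\mu_K>0$ by \eqref{eq:support}, where
$t^+:=\max\{t,0\}$. Let player $k$ deviate and cede
\[
h:=(f_k-v)^+-c\in P,
\]
and let $y$ be the allocation that results. Inequality \eqref{eq:secure},
at the history following the deviation, gives $h(y)\ge0$. Since $c>0$, the
positive part is nonzero at $y$, so $h(y)=f_k(y)-v-c$. The deviator gains
$f_k(y)-h(y)=v+c$, which exceeds her equilibrium gain $v$. This
contradiction proves \eqref{eq:key}.

We also have $f_{k+1}(x)\ge0$, by \eqref{eq:secure} at the next history or
because $f_{n+1}=0$. Hence \eqref{eq:key} shows that $x$ maximizes $f_k$
and, on taking $\xi=x$, that $f_{k+1}(x)=0$. The history was arbitrary, so
for $k<n$ the point $x$ maximizes $f_{k+1}$ too. Then $f_{k+1}\le0$, and
\eqref{eq:support} gives $f_{k+1}=0$. The case $k=i$ proves (A) and (B).

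\medskip\noindent
\emph{Step 3 (an explicit equilibrium).}
Let $\xi^\ast$ maximize $f_i$. Let every price setter cede $0$ at every
history of the subgame. Let player $n$ choose $\xi^\ast$ if none of
$f_{i+1},\dots,f_n$ is nonzero, and otherwise a maximizer of the last
nonzero one. Maximizers exist because $K$ is compact.

Play from the start of the subgame ends at $\xi^\ast$. More generally, play
from any history at any stage $k$ ends at a maximizer of $f_k$: for $k>i$,
either $f_k=0$ or $f_k$ is the last nonzero surplus. So player $k$ gains
$\max f_k$ by conforming. Any move of hers leads to an allocation $y$ with
$f_{k+1}(y)=\max f_{k+1}\ge0$, and so gains
$f_k(y)-f_{k+1}(y)\le\max f_k$. Each player moves only once, so the profile
is an SPNE. This proves (C).
\end{proof}

The two-player theorem of \citet[Theorem~2]{ogaku} is the case $n=2$.

\subsection{What the proof requires of the followers}

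The derivation of \eqref{eq:key} used the followers' behavior only through
\eqref{eq:secure}. It therefore applies outside equilibrium as well.

\begin{corollary}\label{cor:secure}
Under Assumption~\ref{ass:cont}, consider a pure strategy profile in which,
after every first move, each player $j\ge2$ receives at least $\Avg_j$. If
player 1's move is a best response, then the chosen allocation maximizes
$W_1$, each player $j\ge2$ receives exactly $\Avg_j$, and player 1 receives
$\max W_1-\overline W_2$.
\end{corollary}

\begin{proof}
After every first move, the followers' gains are nonnegative and sum to the
value of $f_2$ at the resulting allocation. The deviation in Step~2
therefore gives \eqref{eq:key} for $k=1$. As before, the chosen allocation
$x$ maximizes $f_1$ and $f_2(x)=0$. Thus every follower gains zero and
player 1 gains $\max f_1$.
\end{proof}

By Step~1, the corollary covers every SPNE. Against other strategies of the
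followers, it does not assert that a best response exists.

\begin{remark}[Comparison with the perturbation argument]
In our notation, the deviation in \citet{ogaku} cedes $\varepsilon f_k$. It
cannot replace the stop-loss deviation in Step~2. Take three equally
weighted allocations, $f_k=(1,0,-1)$ and $v=0$. If the mover cedes
$\varepsilon f_k$, then \eqref{eq:secure} allows the followers to select
the middle allocation, where she gains nothing. Excluding this requires
knowing that they maximize, which is what the induction supplies. The
stop-loss deviation cedes $(\frac23,-\frac13,-\frac13)$. Now
\eqref{eq:secure} allows only the first allocation, where she gains
$\frac13$.
\end{remark}

\section{Multiple prior extension}\label{sec:priors}

\subsection{Exponential smooth-ambiguity utilities}

For each player $i$, fix $\tau_i>0$ and a countably additive probability
space $(\mathcal P_i,\mathcal B_i,\Lambda_i)$. Its points $\nu$ are the
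player's candidate priors. They serve only as labels, so they may in
particular be finitely additive. Each $\nu$ has a monotone, cash-invariant
utility $V_{i,\nu}:L^\infty\to\mathbb R$ with $V_{i,\nu}(0)=0$.

\begin{assumption}\label{ass:priors}
For each $i$, the map $\nu\mapsto V_{i,\nu}(Y)$ is measurable for every
$Y\in L^\infty$, and the map $\xi\mapsto V_{i,\nu}(\xi_i)$ belongs to
$C(K)$ for every $\nu\in\mathcal P_i$.
\end{assumption}

As in \citet{ogaku}, who builds on \citet{kmm}, let
\begin{equation}\label{eq:smooth}
U_i(Y):=-\tau_i\log\int_{\mathcal P_i}
e^{-V_{i,\nu}(Y)/\tau_i}\,\Lambda_i(d\nu).
\end{equation}

\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{ass:priors}, the utilities \eqref{eq:smooth} are real
valued and cash invariant, and they satisfy Assumption~\ref{ass:cont}.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:smooth}.

\subsection{Implementation under ambiguity}

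\begin{theorem}\label{thm:ambiguity}
Suppose that Assumption~\ref{ass:priors} holds and that the players have
the commonly known utilities \eqref{eq:smooth}. Then (A), (B) and (C) hold,
and the SPNE allocations are exactly the maximizers of $\sum_iU_i$ on $K$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:smooth} supplies the hypotheses of Theorem~\ref{thm:main}.
\end{proof}

In \citet[Theorem~4]{ogaku}, $\mathcal P_i$ is a weak$^\ast$-compact set of
probability charges with its Borel $\sigma$-algebra. The same measurability
condition is imposed there, and $V_{i,\nu}(\xi_i)$ is required to be
jointly continuous in $(\xi,\nu)$. These conditions imply
Assumption~\ref{ass:priors}, so Theorem~\ref{thm:ambiguity} contains that
result.

\section{Conclusion}\label{sec:conclusion}

On a compact menu with continuous cash-invariant utilities, the efficiency
of P\&C comes from two options open to every price setter. She can pass on
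the whole surplus, so she never falls below her average utility. She can
also sell the part of the surplus above her current gain, which is
profitable unless that part is zero. Neither option depends on how many
players follow her, and this is why no induction on that number is needed.

\begin{appendices}

\section{Compactness and metrizability of the menu}\label{app:menu}

We use two standard facts about a Banach space $E$. Closed balls of
$E^\ast$ are weak$^\ast$-compact, and they are weak$^\ast$-metrizable if
$E$ is separable \citep[Theorems~3.16 and~3.28]{brezis}. Here $E=(L^1)^n$.

\begin{proof}[Proof of Lemma~\ref{lem:menu}]
Shares that have the sign of $X$ and sum to $X$ lie between $0$ and $X$.
Hence
\[
\Delta_X=\Big\{\xi:\ \sum_i\xi_i=X,\ \
\min\{X,0\}\le\xi_i\le\max\{X,0\}\text{ for all }i\Big\}.
\]
This set contains $(X,0,\dots,0)$ and is norm bounded. It is
weak$^\ast$-closed, because $Y\le Z$ a.s.\ if and only if
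$\mathbb E[Y1_A]\le\mathbb E[Z1_A]$ for all $A\in\mathcal F$. It is
therefore compact. Any weak$^\ast$-compact set is norm bounded by the
uniform boundedness principle, so it lies in a metrizable ball.
\end{proof}

\section{Continuity of smooth-ambiguity utilities}\label{app:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Monotonicity, cash invariance and $V_{i,\nu}(0)=0$ give
$|V_{i,\nu}(Y)|\le\|Y\|_\infty$. The integral in \eqref{eq:smooth} is thus
positive and finite. Adding a constant $c$ to $Y$ multiplies it by
$e^{-c/\tau_i}$, so $U_i$ is cash invariant.

Let $(\xi^m)$ be a sequence converging to $\xi$ in $K$. The integrands for
$Y=\xi_i^m$ converge at every $\nu$ to the integrand for $Y=\xi_i$. They
are uniformly bounded because $K$ is norm bounded. Dominated convergence
gives $U_i(\xi^m)\to U_i(\xi)$. Since $K$ is metrizable, $U_i\in C(K)$.
\end{proof}

\end{appendices}

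\end{document}
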